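\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\setlist[enumerate,1]{label=(\arabic*)}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hd}{\hat\delta}

\title{Marginal Reputation with Rare Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A long-run player repeatedly acts on private signals. Her actions are public, but each signal is revealed only with a small audit probability. Standard reputation arguments need the expected discounted number of audits to go to infinity. We show that it may instead go to zero, at any rate. We assume that all commitment types obey a common acyclic code of conduct: for example, they truthfully state their signal at the end of each period. Suppose that the long-run player's payoff is additively separable in her signal and her action, that the commitment types are rich enough to approximate her Stackelberg payoff, and that equilibrium payoffs without commitment types stay bounded away from it. Then, as she becomes patient, her payoff in every Nash equilibrium converges to the Stackelberg payoff, however small the positive audit probability. Applications include Bayesian persuasion without lying costs and pay based on subjective evaluation. For arbitrary payoffs and a rich set of types who make truthful end-of-period statements, a finite expected number of audits, independent of the prior, secures the lower Stackelberg payoff whenever that payoff exceeds the Fudenberg--Kreps--Maskin bound. The proof is a contagion argument over levels of reputation.
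\end{abstract}

\noindent\textbf{Keywords.} Reputation, repeated games, audits, contagion, cyclical monotonicity, cheap talk, Bayesian persuasion, subjective evaluation.

\medskip
\noindent\textbf{JEL Codes.} C73, D82, D83

\section{Introduction}

This paper asks how much feedback is needed for reputation to replace commitment. In information design and contract theory, a principal commits to a rule for acting on information that only she sees. A prosecutor commits to a standard of evidence, and an employer commits to reward good work. The usual defense of this assumption is that the principal has a reputation to protect. But outsiders seldom learn what she knew when she acted. They see how often she prosecutes or pays a bonus, and almost never whether she did so in the right cases.

To study this problem, we consider a long-run player who faces a sequence of short-run opponents. In each period she sees a private signal and takes a public action. With probability $\eps$, an \emph{audit} then makes the signal public. She is either rational, with discount factor $\delta$, or committed to a fixed mapping from signals to actions. The expected discounted number of audits is
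\[
\kappa=\frac{\delta\eps}{1-\delta}.
\]

Two cases are understood. If $\kappa\to\infty$, audits teach the short-run players which mapping is being used, and a patient player secures her commitment payoff (Fudenberg and Levine, 1992; Gossner, 2011). If $\eps=0$, they can learn only the marginal distribution of actions. Luo and Wolitzky (2025) show that this is enough when commitment types have distinct marginals and the long-run player strictly prefers the commitment mapping to all others with the same marginal.

Neither result covers the prosecutor or the employer. Each cares about what she does, and not about the signal after which she does it. Following Lipnowski and Ravid (2020), we say that her motives are \emph{transparent}. Such a player is indifferent among all mappings with a given marginal. Without audits, a rational prosecutor can copy the commitment types' frequencies while ignoring the evidence, and reputation may be worthless. For this reason, Luo and Wolitzky add a lying cost when they treat persuasion, and they obtain the class of monotone experiments.

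Our main finding is that, with transparent motives, \emph{any positive audit probability} can be enough. We assume that the commitment types obey a \emph{code}: a set of permitted signal--action pairs that contains no cycle. One code is ``never recommend acquitting the guilty.'' Another, available in any game in which the long-run player can make a costless statement at the end of the period, is ``say truthfully what you saw.'' The second code places no restriction on her payoff-relevant behavior. Suppose that the prior has full support on the strategies that obey the code, that these strategies approximate the Stackelberg payoff, and that equilibrium payoffs without commitment types stay bounded away from that payoff. Theorem~\ref{t:transparent} shows that all Nash equilibrium payoffs then converge to the Stackelberg payoff as $\delta\to1$, no matter how fast $\eps>0$ vanishes. When $\kappa\to0$, almost all of this payoff is earned before the first audit takes place.

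The argument starts from Luo and Wolitzky's observation that the long-run player can reassign actions across signals without changing their marginal. With transparent motives, such a swap affects neither her current payoff nor her continuation payoff absent an audit. Her choice is therefore governed by what would happen after an audit, however unlikely that is. She will not break the code in this way if passing an audit is better than failing one.

This reasoning is so far circular. If reputation is worthless, then nothing is lost by failing an audit. We break the circle by contagion. Suppose that reputation is known to be valuable above some threshold, and consider a reputation slightly below it. If the rational type were matching the commitment marginal with the wrong mapping, then passing an audit would be good news, and would carry her over the threshold. She would then strictly prefer the right mapping. So the short-run players trust her slightly below the threshold as well, once they expect the right marginal. We then show that she can keep her reputation from slipping further at negligible cost. Reputation is thus valuable slightly below the threshold, and the threshold unravels to zero.

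The same argument applies to arbitrary payoffs. Our general result, Theorem~\ref{t:main}, compares the temptation to make a swap with $\kappa$ times the loss from being exposed. It implies that, with a rich set of types who make truthful closing statements, a finite $\kappa$ that does not depend on the prior secures the lower Stackelberg payoff, provided that this payoff exceeds the bound of Fudenberg, Kreps, and Maskin (1990) for the game without commitment types (Theorem~\ref{t:general}).

We also show that two of the conditions cannot be dropped. If audits and commitment types are both rare, the long-run player cannot do much better than with a cyclically monotone strategy. And if the commitment payoff can be sustained without commitment types, she may fail to secure it, because exposure need not cost her anything. For the latter reason, more frequent audits can strictly lower her worst equilibrium payoff.

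\paragraph{Related Literature.}
The closest paper is Luo and Wolitzky (2025). We take from it the framework, the use of deviations that preserve the marginal, and the link to cyclical monotonicity (Rochet, 1987; Lin and Liu, 2024). There, the strict preference for the commitment mapping is a property of the stage game. Here it must be derived from continuation play, in every equilibrium. Our results do not contain theirs, which allow noisy observation of actions and commitment types that obey no code.

We use the entropy bound of Gossner (2011) and the payoff upper bound of Fudenberg and Levine (1992). Faingold (2020) extends reputation bounds to frequent interaction with little information per period, but the information that arrives over the relevant horizon still grows without bound. In our leading case, the information that audits supply over this horizon vanishes. Pei (2022), in a model with interdependent values, also has the long-run player depart from exact imitation in order to keep beliefs in a favorable region. Contagion arguments go back to Rubinstein (1989) and Carlsson and van Damme (1993). Ours runs over a public belief rather than over private information.

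Several papers ask whether repetition can replace commitment in communication. Sobel (1985), Benabou and Laroque (1992), Fudenberg, Gao, and Pei (2022), and Mathevet, Pearce, and Stacchetti (2022) study honest or partly honest types when feedback arrives in every period. Without commitment types, Best and Quigley (2024) and Kuvalekar, Lipnowski, and Ramos (2022) identify limits to what repetition achieves with and without feedback. Our Lemma~\ref{l:complete} follows their logic, and we use these limits as the penalty for exposure. Pei (2023), with private lying costs, and Jain (2026), with uniform equilibrium and no feedback, obtain the persuasion payoff in some equilibrium. Our results concern all equilibria. Finally, enforcement by rare inspection and by self-reporting is familiar from Becker (1968) and Kaplow and Shavell (1994), where the penalty is set by law.

\paragraph{Organization.}
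Section~\ref{s:example} presents an example and Section~\ref{s:model} the model. Section~\ref{s:main} proves the general payoff bound. Section~\ref{s:transparent} treats transparent motives, Section~\ref{s:closing} closing statements, and Section~\ref{s:applications} applications. Section~\ref{s:discussion} discusses the assumptions. The appendix contains the remaining proofs.

\section{Motivating Example}\label{s:example}

Consider a repeated version of the leading example of Kamenica and Gentzkow (2011). Each period brings a new defendant, who is guilty with probability $p\in(0,1/2)$. A long-run prosecutor learns whether he is guilty and recommends conviction or acquittal. A short-run judge prefers to convict if the probability of guilt is above $1/2$, and to acquit if it is below. The prosecutor gets $1$ from a conviction and $0$ otherwise. With commitment, her payoff would be $2p$.

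Judges see all past recommendations. Each defendant's guilt is revealed after his trial with probability $\eps$. A commitment type $q\in[0,1]$ always recommends convicting the guilty, and recommends convicting the innocent with probability $q$. The total probability of commitment types is $\bar\mu>0$, where $\bar\mu+(1-\bar\mu)p<1/2$. Write $\underline U(\delta,\eps)$ and $\overline U(\delta,\eps)$ for the infimum and supremum of the rational prosecutor's Nash equilibrium payoffs.

\begin{proposition}\label{p:example}
The following hold.
\begin{enumerate}
\item For every distribution of $q$ and every $\delta$, $\underline U(\delta,0)=0$.
\item If the distribution of $q$ has full support, then
\[
\lim_{\delta\to1}\ \inf_{0<\eps\le1}\underline U(\delta,\eps)=\lim_{\delta\to1}\ \sup_{0<\eps\le1}\overline U(\delta,\eps)=2p .
\]
\item Suppose the only commitment type is the truthful type $q=0$. If $\delta\to1$ while $0<\kappa<1/p$, then $\liminf\underline U(\delta,\eps)\ge p$. If $\kappa\ge1/p$, then $\underline U(\delta,\eps)\le p\kappa/(1+\kappa)<p$.
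\end{enumerate}
\end{proposition}

Parts (1) and (2) exhibit a discontinuity. Fix a high discount factor. With no audits, there is an equilibrium in which nobody is ever convicted. With one audit per million expected lifetimes, the discounted conviction rate is close to $2p$ in every equilibrium.

Part (3) shows why it matters what the prosecutor can achieve once she is known to be rational. If $\kappa<1/p$, she can achieve nothing, so failing an audit is costly. If $\kappa\ge1/p$, trigger strategies sustain truth-telling even by a prosecutor known to be rational. The judges can then ignore her until the first audit and trust her afterward, whatever that audit shows. This leaves her with no reason to be truthful beforehand.

\section{Model}\label{s:model}

\subsection{The Stage Game}

There is one long-run player and there are finitely many short-run players. All action and signal sets are finite. The timing is as follows.
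\begin{enumerate}
\item The short-run players simultaneously choose actions, forming a profile $b$. A signal $y\in Y$ is drawn from a distribution $\rho(\cdot\mid b)$ that has full support.
\item The long-run player sees $y$, but not $b$, and chooses an action $a\in A$.
\end{enumerate}
Payoffs are functions of $(b,y,a)$. The long-run player's payoff $u$ is normalized to lie in $[0,1]$. A short-run player who moves after her, such as a receiver, is represented as choosing a plan of responses in advance, with no effect on $\rho$.

For a profile $\alpha$ of mixed short-run actions, let $\rho_\alpha$ be the distribution of $y$, and let $u_\alpha(y,a)=\E_\alpha[u(b,y,a)\mid y]$. Both are continuous in $\alpha$. A stage strategy of the long-run player is a map $s:Y\to\Delta(A)$, with support $\supp s=\{(y,a):s(a\mid y)>0\}$. It induces the joint distribution
\[
\gamma(s,\alpha)[y,a]=\rho_\alpha(y)\,s(a\mid y),
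\]
whose marginal on $A$ is denoted $\phi(s,\alpha)$, and the expected payoff $u(s,\alpha)$. Throughout, $\|\cdot\|$ is the $\ell^1$ norm.

Let $B(s)$ be the set of Nash equilibria among the short-run players when they expect $s$. It is nonempty, and its graph $\Gamma=\{(s,\alpha):\alpha\in B(s)\}$ is compact. Let $\mathcal A=\bigcup_sB(s)$. The commitment payoff from $s$ and the lower and upper Stackelberg payoffs are
\[
V(s)=\min_{\alpha\in B(s)}u(s,\alpha),\qquad V^*=\sup_sV(s),\qquad \overline V=\max_{(s,\alpha)\in\Gamma}u(s,\alpha).
\]
The function $V$ is lower semicontinuous. We also need the best payoff when the short-run players are right only about the marginal:
\[
\widehat V=\max\{u(s',\alpha):(s,\alpha)\in\Gamma,\ \phi(s',\alpha)=\phi(s,\alpha)\}\ \ge\ \overline V .
\]

\begin{definition}
Motives are \emph{transparent} if, for each $\alpha\in\mathcal A$, there are functions $x_\alpha$ and $z_\alpha$ such that $u_\alpha(y,a)=x_\alpha(y)+z_\alpha(a)$.
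\end{definition}

With transparent motives, $u(s,\alpha)$ depends on $s$ only through $\phi(s,\alpha)$. Hence $\widehat V=\overline V$.

\subsection{The Repeated Game}

The stage game is played in periods $t=0,1,\dots$. The long-run player maximizes her average discounted payoff with discount factor $\delta\in(0,1)$. After each period, $a$ becomes public. With probability $\eps$, independently of everything else, so does $y$. A public history $h$ is therefore followed by $ha$ if there is no audit and by $hya$ if there is one. Strategies are functions of the public history.\footnote{A long-run strategy that uses past private signals can be replaced by its conditional average given the public history, without changing her payoff or the short-run players' incentives.} As above, $\kappa=\delta\eps/(1-\delta)$.

The long-run player is either rational or a commitment type. A commitment type is identified with the stage strategy that it plays in every period. The prior $\mu_0$ is a Borel probability measure that gives positive probability to the rational type. It need not have any other atoms.

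\begin{assumption}\label{a:code}
There is a set $F\subset Y\times A$, called the \emph{code}, such that every commitment type $s$ has $\supp s\subset F$, and the bipartite graph on $Y$ and $A$ with edge set $F$ is acyclic.
\end{assumption}

We maintain this assumption throughout. Let $S_F=\{s:\supp s\subset F\}$. A strategy $s^*$ is \emph{available} if each of its neighborhoods in $\{s:\supp s\subset\supp s^*\}$ has positive prior probability. Every atom of the prior is available, and every available strategy lies in $S_F$. The prior is \emph{rich} if every nonempty relatively open subset of $S_F$ has positive probability. In that case every strategy with support $F$ is available.

We write $\underline U(\delta,\eps)$ and $\overline U(\delta,\eps)$ for the infimum and supremum of the rational type's Nash equilibrium payoffs. We write $W(\delta,\eps)$ for the supremum of her Nash equilibrium payoffs when she is known to be rational. Equilibria exist by the usual limit argument (Fudenberg and Levine, 1983).

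Fix an equilibrium. For any history $h$, on path or not, let $U(h)\in[0,1]$ be the highest continuation payoff that the long-run player can obtain against the short-run players' strategies. If they play $\alpha$ at $h$, her value from taking $a$ after $y$ is
\begin{equation}\label{e:T}
T_h(y,a)=(1-\delta)u_\alpha(y,a)+\delta(1-\eps)U(ha)+\delta\eps\,U(hya).
\end{equation}
Suppose the rational type reaches $h$ with positive probability. Then she uses only pairs $(y,a)$ such that $a$ maximizes $T_h(y,\cdot)$. Moreover, continuation play is a Nash equilibrium, with payoff $U(h)$, of the game whose prior is the posterior at $h$.

At an on-path history, let $\bar s$ be the posterior average of the types' stage strategies, so that $\alpha\in B(\bar s)$. Put $\bar\gamma=\gamma(\bar s,\alpha)$ and $\bar\phi=\phi(\bar s,\alpha)$. For a set of types $E$ with positive posterior probability, define $s^E$, $\gamma^E$, and $\phi^E$ in the same way, conditional on $E$. We suppress the dependence of these objects on $h$.

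The next lemma collects what we need from Gossner (2011) and Fudenberg and Levine (1992). The appendix gives a short proof.

\begin{lemma}\label{l:standard}
\hfill
\begin{enumerate}
\item In any equilibrium, if $\mu_0(E)>0$, then both
\[
\E\Big[\sum_t\|\phi^E-\bar\phi\|^2\ \Big|\ E\Big]\qquad\text{and}\qquad \eps\,\E\Big[\sum_t\|\gamma^E-\bar\gamma\|^2\ \Big|\ E\Big]
\]
are at most $2\log(1/\mu_0(E))$.
\item Take any sequence of games in which $\delta\to1$ and the prior probability of the rational type is bounded away from zero. The limit superior of her equilibrium payoffs is at most $\widehat V$.
\end{enumerate}
\end{lemma}

After discounting, the first bound in part (1) says that a patient player can teach the marginal. The second says that she can teach the mapping if $\kappa$ is large relative to $\log(1/\mu_0(E))$. It says nothing when $\kappa$ is small.

\section{The Audit Theorem}\label{s:main}

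This section shows that a patient player secures the commitment payoff from any available strategy that is enforceable by audits. We fix the prior and consider a sequence $(\delta_n,\eps_n)$ with $\delta_n\to1$ and $\eps_n\in(0,1]$. We write $\kappa_n$, $W_n$, $\underline U_n$, and $\overline U_n$ for the corresponding quantities.

\subsection{Swaps and Enforceability}

A \emph{swap} is a list $c=(y_i,a_i)_{i=1}^k$ with $k\ge2$, distinct signals, and distinct actions. Its \emph{crossed pairs} are $(y_i,a_{i+1})$, where $a_{k+1}=a_1$. Moving equal mass from the listed pairs to the crossed pairs leaves both marginals unchanged. The following converse is standard.

\begin{lemma}\label{l:swap}
If $\gamma\ne\gamma'$ in $\Delta(Y\times A)$ have the same marginals, there is a swap such that $\gamma'<\gamma$ at every listed pair and $\gamma'>\gamma$ at every crossed pair. In particular, two distributions supported in $F$ that have the same marginals are equal.
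\end{lemma}

\begin{proof}
Draw an arc $a\to y$ if $\gamma'[y,a]<\gamma[y,a]$, and an arc $y\to a$ if $\gamma'[y,a]>\gamma[y,a]$. Since the marginals agree, every vertex with an incoming arc has an outgoing arc. So there is a simple directed cycle $a_1\to y_1\to a_2\to\dots\to y_k\to a_1$. No pair carries arcs in both directions, so $k\ge2$. If both distributions were supported in $F$, this would be a cycle in $F$.
\end{proof}

We call $c$ a \emph{swap of $s$} if its listed pairs lie in $\supp s$. Its \emph{exposure} and its \emph{temptation} are
\[
\beta(c)=\frac{\#\{i:(y_i,a_{i+1})\notin F\}}{k},\qquad
\tau(c)=\max_{\alpha\in\mathcal A}\ \frac1k\sum_{i=1}^k\big[u_\alpha(y_i,a_{i+1})-u_\alpha(y_i,a_i)\big].
\]
Because $F$ is acyclic, every swap of a strategy in $S_F$ has $\beta(c)\ge1/|Y|$. We always have $\tau(c)\le1$, and with transparent motives $\tau(c)=0$.

\begin{definition}
A strategy $s^*$ is \emph{enforceable by audits} along $(\delta_n,\eps_n)$ if every swap $c$ of $s^*$ satisfies
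\begin{equation}\label{e:enforce}
\limsup_{n\to\infty}\Big\{\beta(c)\,W_n+\big(1-\beta(c)\big)\widehat V+\frac{\tau(c)}{\kappa_n}\Big\}<V(s^*).
\end{equation}
\end{definition}

The left side bounds the reward from playing the crossed pairs. An audit of a crossed pair outside $F$ reveals that the player is rational, which leaves her at most $W_n$. An audit of a crossed pair inside $F$ leaves her at most about $\widehat V$. The last term is her current gain per unit of audit risk. Condition \eqref{e:enforce} thus says that she would be deterred \emph{if} passing an audit were worth $V(s^*)$. It involves only the stage game and the repeated game without commitment types. When $\tau(c)\le0$, it puts no lower bound on $\kappa_n$.

\subsection{Payoff Lower Bound}

\begin{theorem}\label{t:main}
Suppose Assumption~\ref{a:code} holds, $\delta_n\to1$, and $\eps_n>0$. If $s^*$ is available and enforceable by audits, then
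\[
\liminf_{n\to\infty}\underline U_n\ge V(s^*).
\]
\end{theorem}

The proof identifies the lowest reputation $m^*$ above which a patient player is sure to do well, and shows that it cannot be positive. Step 3 shows that near $m^*$ the short-run players expect the right mapping whenever they expect the right marginal. Imitating $s^*$ is not enough to exploit this, since the region below $m^*$ where it holds is narrow and random fluctuations in beliefs may well leave it. Step 4 uses a strategy that leans against these fluctuations.

\begin{proof}
Suppose not. There are finitely many swaps, so we can choose $v'<v<V(s^*)$ such that $v'$ exceeds both $\liminf\underline U_n$ and the left side of \eqref{e:enforce} for every swap of $s^*$. Passing to a subsequence, fix one equilibrium of each game $n$, such that the equilibrium payoffs converge to a limit below $v'$ and $\kappa_n$ converges in $[0,\infty]$.

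Let $N$ be a small closed ball around $s^*$ in $\{s:\supp s\subset\supp s^*\}$. It is convex, and $\mu_0(N)>0$. Since $\rho$ has full support and $\Gamma$ is compact, we can choose $N$ and constants $g\in(0,1)$ and $\xi_0>0$ such that, for every $s\in N$,
\begin{align}
&\gamma(s,\alpha)[y,a]\ge g &&\text{for all $\alpha$ and all $(y,a)\in\supp s^*$},\label{e:g}\\
&u(s,\alpha)\ge v &&\text{if $(\bar s,\alpha)\in\Gamma$ and $\|\gamma(s,\alpha)-\gamma(\bar s,\alpha)\|\le\xi_0$}.\label{e:v}
\end{align}
Call a history \emph{live} if it has positive probability conditional on $N$. Let $A^*$ be the set of actions used by $s^*$. The proof has five steps.

\medskip
\emph{Step 1: Frequent Audits.} Suppose $\kappa_n\to\infty$. By playing $s^N$ at every live history, the rational type induces the same distribution of histories as the types in $N$. By Lemma~\ref{l:standard}(1), the expected discounted weight of the periods in which $\|\gamma^N-\bar\gamma\|>\xi_0$ is at most
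\[
\frac{2(1-\delta_n)\log(1/\mu_0(N))}{\eps_n\xi_0^2}\ \longrightarrow\ 0 .
\]
By \eqref{e:v}, her limit payoff is at least $v$, a contradiction.

So $\kappa_n$ has a finite limit. Then $\eps_n\to0$, and we may assume $\eps_n<1$. Moreover,
\[
\hd_n:=\delta_n(1-\eps_n)\to1,\qquad \lambda_n:=\frac1{1+\kappa_n}\to\lambda>0 .
\]
It is convenient to count the value of an audit as part of the current payoff. Define
\[
\pi_h(s)=\lambda_n\,u(s,\alpha)+(1-\lambda_n)\sum_{y,a}\gamma(s,\alpha)[y,a]\,U(hya)\ \in[0,1].
\]
Since $(1-\hd_n)\lambda_n=1-\delta_n$ and $(1-\hd_n)(1-\lambda_n)=\delta_n\eps_n$,
\begin{equation}\label{e:bellman}
U(h)=\max_s\Big\{(1-\hd_n)\,\pi_h(s)+\hd_n\sum_a\phi(s,\alpha)[a]\,U(ha)\Big\}.
\end{equation}

\medskip
\emph{Step 2: The Critical Reputation.} Let $C$ be the set of all commitment types. At a live history, let $\mu(h)$ be the posterior probability of $N$, and let $\nu(h)$ be its posterior probability conditional on $C$. For $(y,a)\in\supp s^*$, the histories $ha$ and $hya$ are live, and
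\begin{equation}\label{e:bayes}
\mu(ha)=\mu(h)\frac{\phi^N[a]}{\bar\phi[a]},\qquad \mu(hya)=\mu(h)\frac{\gamma^N[y,a]}{\bar\gamma[y,a]} .
\end{equation}
The same formulas hold for $\nu$, with $\phi^C$ and $\gamma^C$ in the denominators. Put
\[
\ell(h)=(1-\hd_n)\log\big(1/\nu(h)\big)\ \ge0 .
\]
This measures the discounted time needed to distinguish $N$ from the other commitment types. By \eqref{e:g}, each of the above transitions raises $\ell$ by at most $(1-\hd_n)\log(1/g)$.

For $m>0$, define
\[
f(m)=\lim_{x\downarrow0}\ \liminf_{n\to\infty}\ \inf\big\{U(h):h\text{ is live in game }n,\ \mu(h)\ge m,\ \ell(h)\le x\big\},
\]
where $\inf\emptyset=1$. The function $f$ is nondecreasing and equals $1$ for $m>1$. Along any sequence of live histories with $n\to\infty$, $\mu\ge m$, and $\ell\to0$, we have $\liminf U\ge f(m)$. Applied to the initial histories, this gives $f(\mu_0(N))<v'$. Hence
\[
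m^*:=\inf\{m:f(m)>v'\}\in(0,1],\qquad f_-:=\sup_{m<m^*}f(m)\le v' .
\]
We will show that $f_-\ge v$, which is a contradiction.

\medskip
\emph{Step 3: From the Marginal to the Mapping.} For $\zeta\in(0,m^*)$, call a live history \emph{$\zeta$-calm} if
\[
\mu(h)\ge m^*-\zeta,\qquad \ell(h)\le\zeta,\qquad\|\bar\phi-\phi^N\|\le\zeta,\qquad\|\phi^C-\phi^N\|\le\zeta .
\]

\begin{lemma}\label{l:calm}
For every $\xi>0$ there is $\zeta\in(0,m^*)$ such that, for all large $n$, we have $\|\bar\gamma-\gamma^N\|\le\xi$ at every $\zeta$-calm history.
\end{lemma}

\begin{proof}
Otherwise there is a sequence of $\zeta$-calm histories $h$, with $n\to\infty$ and $\zeta\to0$, at which $\|\bar\gamma-\gamma^N\|>\xi$. Pass to a subsequence along which $\bar\gamma$, $\gamma^N$, and $\gamma^C$ converge. The three limits have the same marginals. The limits of $\gamma^N$ and $\gamma^C$ are supported in $F$, so they coincide by Lemma~\ref{l:swap}. The same lemma gives a swap $c=(y_i,a_i)_{i=1}^k$ such that
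\[
\lim\bar\gamma[y_i,a_i]<\lim\gamma^N[y_i,a_i],\qquad \lim\bar\gamma[y_i,a_{i+1}]>\lim\gamma^C[y_i,a_{i+1}]\qquad\text{for all }i .
\]

The first inequality shows that $c$ is a swap of $s^*$. Together with \eqref{e:bayes} and $m^*>0$, it gives $\liminf\mu(hy_ia_i)>m^*$. Also $\ell(hy_ia_i)\to0$. By the definition of $m^*$,
\begin{equation}\label{e:pass}
\liminf U(hy_ia_i)>v'\qquad\text{for all }i .
\end{equation}

Given $h$, the probability that the player is rational and that $(y,a)$ occurs is at least $\bar\gamma[y,a]-\gamma^C[y,a]$. By the second inequality, this is eventually bounded away from zero at each crossed pair. So the rational type reaches $h$ and plays every crossed pair with positive probability, and her posterior probability at $hy_ia_{i+1}$ is bounded away from zero. Lemma~\ref{l:standard}(2), applied to the continuation equilibria, gives $U(hy_ia_{i+1})\le\widehat V+o(1)$. If the crossed pair lies outside $F$, that posterior probability is one, and so $U(hy_ia_{i+1})\le W_n$.

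Since she plays the crossed pairs, $T_h(y_i,a_{i+1})\ge T_h(y_i,a_i)$ for all $i$. Add these inequalities, using \eqref{e:T}. Each term $U(ha_i)$ appears once on each side and cancels. Dividing by $k\delta_n\eps_n>0$, we obtain
\begin{align*}
\frac1k\sum_iU(hy_ia_i)&\le\frac1k\sum_iU(hy_ia_{i+1})+\frac{\tau(c)}{\kappa_n}\\
&\le\beta(c)W_n+\big(1-\beta(c)\big)\widehat V+\frac{\tau(c)}{\kappa_n}+o(1).
\end{align*}
The limit superior of the right side is below $v'$. This contradicts \eqref{e:pass}.
\end{proof}

\emph{Step 4: Holding On to a Reputation.} The next lemma says that a payoff available at all calm histories can be secured from any reputation strictly above $m^*-\zeta$.

\begin{lemma}\label{l:hold}
Fix $\zeta\in(0,m^*)$ and $w\le1$. Suppose that, for all large $n$, $\pi_h(s^N)\ge w$ at every $\zeta$-calm history. Then $f(m')\ge w$ for every $m'>m^*-\zeta$.
\end{lemma}

The proof is in Appendix~\ref{a:hold}. When $\bar\phi$ is far from $\phi^N$, the player takes the action that most raises $\mu$. When they are close, she takes that action with small probability and otherwise plays $s^N$. In the latter case, the upward drift of $\log\mu$ is of first order in $\|\bar\phi-\phi^N\|$, while its variance is of second order.

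\medskip
\emph{Step 5: Contagion.} Fix $\eta>0$. By the definition of $f_-$, there are $m_1\in(0,m^*)$ and $x>0$ such that, for all large $n$,
\begin{equation}\label{e:m1}
U(h)\ge f_--\eta\quad\text{at every live history with $\mu(h)\ge m_1$ and $\ell(h)\le x$.}
\end{equation}
Choose $\xi\in(0,\xi_0]$ such that $m^*g/(g+\xi)>m_1$. Take $\zeta$ from Lemma~\ref{l:calm}, and reduce it so that $\zeta<x$ and $(m^*-\zeta)g/(g+\xi)\ge m_1$.

Let $n$ be large and let $h$ be $\zeta$-calm. Then $\|\bar\gamma-\gamma^N\|\le\xi$, so $u(s^N,\alpha)\ge v$ by \eqref{e:v}. For $(y,a)\in\supp s^*$, \eqref{e:g} and \eqref{e:bayes} give $\mu(hya)\ge\mu(h)g/(g+\xi)\ge m_1$, and we also have $\ell(hya)\le x$. So \eqref{e:m1} applies after every audit of $s^N$, and for large $n$,
\[
\pi_h(s^N)\ge\lambda v+(1-\lambda)f_--2\eta .
\]
Lemma~\ref{l:hold} now yields
\[
f_-\ \ge\ f(m^*-\zeta/2)\ \ge\ \lambda v+(1-\lambda)f_--2\eta .
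\]
Since $\eta$ is arbitrary and $\lambda>0$, we get $f_-\ge v$. This contradicts $f_-\le v'$.
\end{proof}

\section{Transparent Motives}\label{s:transparent}

\subsection{Payoffs after Exposure}

To apply Theorem~\ref{t:main}, we bound $W$ in terms of the stage game. Define
\[
v^0=\max_{(s,\alpha)\in\Gamma}\ \min_{a\in\supp\phi(s,\alpha)}\ \sum_y\rho_\alpha(y)u_\alpha(y,a),\qquad
v^1=\max_{(s,\alpha)\in\Gamma}\ \sum_y\rho_\alpha(y)\min_{a:\,s(a\mid y)>0}u_\alpha(y,a).
\]
Both objectives are upper semicontinuous, so the maxima are attained. The quantity $v^1$ is the bound of Fudenberg, Kreps, and Maskin (1990) for the game in which signals are always revealed.

\begin{lemma}\label{l:complete}
For all $\delta$ and $\eps$, $W(\delta,\eps)\le v^1$. With transparent motives, also $W(\delta,\eps)\le v^0+\kappa$.
\end{lemma}

Call $(s,\alpha)\in\Gamma$ an \emph{optimal commitment} if $u(s,\alpha)=\overline V$. We have $v^1<\overline V$ unless some optimal commitment leaves the long-run player indifferent, after each signal, among the actions used after that signal. With transparent motives, we have $v^0\le v^1$, and $v^0<\overline V$ unless some optimal commitment leaves her indifferent among all the actions it uses.

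\subsection{The Limit Payoff}

\begin{theorem}\label{t:transparent}
Suppose Assumption~\ref{a:code} holds, motives are transparent, the prior is rich, and $\sup_{s\in S_F}V(s)=\overline V$. Let $\delta_n\to1$ and $\eps_n>0$. If $\limsup W_n<\overline V$, then
\[
\lim_{n\to\infty}\underline U_n=\lim_{n\to\infty}\overline U_n=\overline V .
\]
In particular, this conclusion holds in each of the following cases.
\begin{enumerate}
\item $\limsup\kappa_n<\overline V-v^0$. If $v^0<\overline V$, this includes every sequence with $\kappa_n\to0$.
\item $v^1<\overline V$. In this case, convergence as $\delta\to1$ is uniform over $\eps\in(0,1]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Transparency gives $\widehat V=\overline V$, so $\limsup\overline U_n\le\overline V$ by Lemma~\ref{l:standard}(2). It also gives $\tau(c)=0$. Hence, for any swap of a strategy in $S_F$, the left side of \eqref{e:enforce} is at most
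\[
\overline V-\frac{\overline V-\limsup W_n}{|Y|}<\overline V .
\]
Strategies with support $F$ are available and are dense in $S_F$. Since $V$ is lower semicontinuous, there are such strategies $s^*$ with $V(s^*)$ arbitrarily close to $\overline V$. Those close enough are enforceable by audits, so Theorem~\ref{t:main} gives $\liminf\underline U_n\ge\overline V$. The two cases follow from Lemma~\ref{l:complete}.
\end{proof}

Under the theorem's standing assumptions, then, reputation delivers the Stackelberg payoff in every equilibrium whenever repetition alone cannot approach it in any equilibrium.

\section{Closing Statements}\label{s:closing}

\subsection{A Code for Every Game}

An optimal commitment may have a cycle in its support, in which case it obeys no code. This obstacle disappears if the long-run player can talk at the end of the period.

Given any stage game, its version \emph{with closing statements} has action set $A\times Y$. The second component is a public statement of what the signal was. It is made after the current short-run players have acted, and before the long-run player learns whether there is an audit. It enters nobody's payoff, and the rational type may say whatever she likes. The \emph{truthful code} is
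\[
F=\big\{\big(y,(a,y)\big):y\in Y,\ a\in A\big\}.
\]
Each action is linked to one signal, so this code is acyclic. Every swap of a strategy in $S_F$ has exposure one, because each crossed pair contains a false statement. Every strategy of the original game corresponds to exactly one strategy in $S_F$, with the same commitment payoff. The quantities $V^*$, $\overline V$, $v^0$, and $v^1$ are those of the original game.

\begin{theorem}\label{t:general}
Consider any stage game with closing statements, the truthful code, and a rich prior. Let $\delta_n\to1$ and $\eps_n>0$.
\begin{enumerate}
\item If motives are transparent, $V^*=\overline V$, and $\limsup\kappa_n<\overline V-v^0$, then $\underline U_n$ and $\overline U_n$ converge to $\overline V$.
\item For arbitrary payoffs, if $V^*>v^1$ and
\[
\liminf_{n\to\infty}\kappa_n>\frac1{V^*-v^1},
\]
then $\liminf\underline U_n\ge V^*$.
\end{enumerate}
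\end{theorem}

\begin{proof}
Part (1) is a case of Theorem~\ref{t:transparent}. In part (2), we have $\beta(c)=1$ and $\tau(c)\le1$, so by Lemma~\ref{l:complete} the left side of \eqref{e:enforce} is at most $v^1+1/\liminf\kappa_n<V^*$. Apply Theorem~\ref{t:main} to strategies with support $F$ whose commitment payoffs approach $V^*$.
\end{proof}

The threshold in part (2) is the same for all rich priors, and above it there is no loss in the limit. By contrast, at any fixed $\kappa$, the bound on learning the mapping in Lemma~\ref{l:standard}(1) becomes vacuous as commitment types become rare.

\subsection{Payoff Upper Bound}

Without transparency, $\kappa$ cannot in general be sent to zero. Call $(s,\alpha)\in\Gamma$ \emph{cyclically monotone} if
\[
\sum_iu_\alpha(y_i,a_{i+1})\le\sum_iu_\alpha(y_i,a_i)\quad\text{for every swap of $s$},
\]
and let $v^{\mathrm{CM}}$ be the highest value of $u(s,\alpha)$ over such pairs. The next result extends Luo and Wolitzky's upper bound to games with rare audits, using their argument.

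\begin{proposition}\label{p:upper}
For every $\eta>0$ there is $\xi>0$ such that $\overline U(\delta,\eps)\le v^{\mathrm{CM}}+\eta$ whenever $\kappa\le\xi$ and the commitment types have total prior probability at most $\xi$.
\end{proposition}

Consider a game with closing statements in which $V^*>\max\{v^1,v^{\mathrm{CM}}\}$. By Theorem~\ref{t:general}(2) and Proposition~\ref{p:upper}, the audit probability needed to secure $V^*$ under all rich priors is exactly of order $1-\delta$. A large enough multiple suffices, and a small enough multiple does not.

\section{Applications}\label{s:applications}

\subsection{Bayesian Persuasion}

Let $y$ be an i.i.d.\ state. The sender sends a costless message, and a receiver chooses a response $r$ from a finite set. There are at least as many messages as responses. The receiver's payoff depends on $(y,r)$, while the sender's payoff $z(r)$ depends only on $r$. Motives are transparent, and $\overline V$ is the persuasion value of Kamenica and Gentzkow (2011).

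Call the game \emph{regular} if $z$ is one-to-one and each response that is optimal at some belief is uniquely optimal at some belief. Both conditions hold for generic payoffs. The sender \emph{gains from persuasion} if $\overline V>z(r)$ for every $r$ that is optimal at the prior over states.

\begin{corollary}\label{c:persuasion}
Consider a regular game in which the sender gains from persuasion, with closing statements, the truthful code, and a rich prior. If $\delta_n\to1$, $\eps_n>0$, and $\kappa_n\to0$, then all of the sender's Nash equilibrium payoffs converge to the persuasion value. If no optimal commitment makes the response a deterministic function of the state, then convergence as $\delta\to1$ is uniform over $\eps\in(0,1]$.
\end{corollary}

There is no lying cost here, and the first conclusion puts no restriction on the form of the optimal experiment. For example, it covers experiments that split a binary state into two interior posteriors. These are not monotone in any order, and so fall outside Luo and Wolitzky's foundation.

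Closing statements are unnecessary when experiments with a common acyclic support approximate the persuasion value, since Theorem~\ref{t:transparent} then applies directly. This is the case in Corollary~\ref{c:persuasion} whenever there are two responses. An optimal experiment then recommends the sender's preferred response in the states where the receiver most favors it, and mixes in at most one state. Recommending it slightly less often in the last of these states makes obedience to that recommendation strict and keeps the support acyclic.

\subsection{Subjective Evaluation}

An employer hires a sequence of workers. Each worker chooses a hidden effort $b$. The employer privately observes a performance signal $y$ and pays a wage $a$ from a finite set. Her payoff is expected output, which depends on $b$, minus the wage. Later workers see past wages, and see past evaluations only if they are audited. The quantity $\overline V$ is her profit when she can commit to a wage schedule, possibly a random one. As in MacLeod (2003), the difficulty is that she cannot be held to a schedule based on her own evaluation.

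\begin{corollary}\label{c:wages}
Suppose that no optimal commitment pays a flat wage, and that some effort induced by an optimal commitment is the worker's unique best response to some wage schedule. With closing statements, the truthful code, and a rich prior, all of the employer's Nash equilibrium payoffs converge to $\overline V$ if $\delta_n\to1$, $\eps_n>0$, and $\kappa_n\to0$.
\end{corollary}

\begin{proof}
Up to normalization, $u_\alpha(y,a)$ is expected output given $y$, minus $a$. So motives are transparent, and the first hypothesis gives $v^0<\overline V$. Mix the optimal schedule with a small weight on the schedule in the second hypothesis. This makes the desired effort uniquely optimal, so $V^*=\overline V$. Now apply Theorem~\ref{t:general}(1).
\end{proof}

\section{Discussion}\label{s:discussion}

In the standard theory of reputation, feedback matters because short-run players learn from it. We have shown that feedback can also matter when it almost never arrives. The prospect of an audit determines which of several observationally equivalent strategies the long-run player uses, and contagion makes this force operate at every positive level of reputation, given enough patience.

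The results have three main limitations. First, they rely on conclusive evidence. Commitment types never break the code and audits make no errors, so a failed audit reveals that the player is rational. We do not know whether the conclusions survive errors in audits, or commitment types that use every signal--action pair. Second, Lemma~\ref{l:hold} uses the fact that actions are observed without noise. Third, the incentive to keep the code is of order $\eps$. When $\kappa$ is very small, Theorem~\ref{t:transparent} is thus best read as a selection among the equilibria of the game without feedback, and it relies on exact optimization. Condition \eqref{e:enforce} allows departures from transparency that are small relative to $\kappa$, while Proposition~\ref{p:upper} shows that a fixed departure can matter as $\kappa\to0$.

Two extensions seem worth pursuing. One is to let short-run players decide when to audit, at a cost. The other is to find the worst equilibrium payoff when the commitment payoff can be sustained without commitment types. Proposition~\ref{p:example}(3) shows that this payoff need not be monotone in the frequency of audits.

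\appendix
\section{Appendix: Omitted Proofs}

\subsection{Proof of Lemma \ref{l:standard}}

Let $\KL$ denote relative entropy. For any horizon, the distribution of public histories conditional on $E$ is at most $1/\mu_0(E)$ times the unconditional distribution. Its relative entropy is therefore at most $\log(1/\mu_0(E))$. By the chain rule,
\[
\E\Big[\sum_t\big((1-\eps)\KL(\phi^E\,\|\,\bar\phi)+\eps\,\KL(\gamma^E\,\|\,\bar\gamma)\big)\ \Big|\ E\Big]\le\log\frac1{\mu_0(E)} .
\]
Part (1) follows from $\KL(\gamma^E\,\|\,\bar\gamma)\ge\KL(\phi^E\,\|\,\bar\phi)$ and Pinsker's inequality, $\KL(P\,\|\,Q)\ge\|P-Q\|^2/2$.

For part (2), fix $\eta>0$. By compactness, there is $\xi>0$ such that $u(s',\alpha)\le\widehat V+\eta$ whenever $(s,\alpha)\in\Gamma$ and $\|\phi(s',\alpha)-\phi(s,\alpha)\|\le\xi$. Apply part (1) with $E$ consisting of the rational type. Her equilibrium payoff is at most $\widehat V+\eta+2(1-\delta)\log(1/\mu_0(E))/\xi^2$. \qed

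\subsection{Proof of Lemma \ref{l:hold}}\label{a:hold}

Put $m=m^*-\zeta>0$ and $\Lambda=4/\zeta^2$. Fix an integer $K\ge1$ and a number $\theta\in(0,1/2)$, and set
\[
d_0=\min\Big\{\frac\zeta2,\ \frac{\theta g^2}K\Big\},\qquad w'=w-\theta\big(1+\Lambda\log(1/g)\big).
\]
Take $n$ large enough that the hypothesis of the lemma holds and, writing $\hd=\hd_n$,
\begin{equation}\label{e:large}
(1-\hd)\big(1+\Lambda\log(1/g)\big)\le d_0m^K .
\end{equation}
On live histories, define
\[
Z(h)=\big(m/\mu(h)\big)^K,\qquad L(h)=w'-Z(h)-\Lambda\,\ell(h).
\]
We claim that $U\ge L$ at every live history. This gives $f(m')\ge w'-(m/m')^K$. For $m'>m$, letting $\theta\to0$ and $K\to\infty$ then proves the lemma.

If $\mu(h)\le m$ or $\ell(h)\ge\zeta$, then $L(h)\le0\le U(h)$, since $w'\le1$ and $\Lambda\zeta\ge1$. At every other live history, we will find a stage strategy $s$ that uses only actions in $A^*$ and satisfies
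\begin{equation}\label{e:step}
(1-\hd)\,\pi_h(s)+\hd\,\E L(ha)\ge L(h),
\end{equation}
where $a$ has distribution $\phi(s,\alpha)$. This suffices. Indeed, let $D\le1$ be the supremum of $\max\{L-U,0\}$ over live histories. By \eqref{e:bellman} and \eqref{e:step}, $U(h)\ge L(h)-\hd D$ at all of them. So $D\le\hd D$, and hence $D=0$.

Fix a live $h$ with $\mu(h)>m$ and $\ell(h)<\zeta$. For $a\in A^*$, put
\[
e_a=\frac{\bar\phi[a]}{\phi^N[a]}-1,\qquad\text{so that}\qquad Z(ha)=Z(h)(1+e_a)^K\quad\text{and}\quad\sum_{a\in A^*}\phi^N[a]\,e_a\le0 .
\]
Let $\hat a$ minimize $e_a$, and write $e_{\hat a}=-d$, where $0\le d<1$. Then $\bar\phi-(1-d)\phi^N$ is a nonnegative measure of mass $d$. Using \eqref{e:g}, it follows that
\begin{equation}\label{e:d}
\|\bar\phi-\phi^N\|\le2d\qquad\text{and}\qquad|e_a|\le d/g\quad\text{for all }a\in A^* .
\end{equation}

\emph{Case 1: $d>d_0$.} Let $s$ play $\hat a$ after every signal. Since $Z(h)\ge m^K$, we have $Z(h\hat a)\le(1-d_0)Z(h)\le Z(h)-d_0m^K$. Therefore
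\[
L(h\hat a)\ge L(h)+d_0m^K-(1-\hd)\Lambda\log(1/g)\ge L(h)+(1-\hd),
\]
by \eqref{e:large}. Since $L\le1$, this gives $\hd L(h\hat a)\ge L(h\hat a)-(1-\hd)\ge L(h)$. As $\pi_h(s)\ge0$, \eqref{e:step} holds.

\emph{Case 2: $d\le d_0$.} Let $s$ play $\hat a$ with probability $\theta$, regardless of the signal, and follow $s^N$ otherwise. By \eqref{e:d}, $K|e_a|\le1$, so
\[
(1+e_a)^K\le\exp(Ke_a)\le1+Ke_a+K^2e_a^2 .
\]
Under $s$, the mean of $e_a$ is at most $-\theta d$. Since $d\le\theta g^2/K$,
\begin{equation}\label{e:Z}
\E Z(ha)\le Z(h)\Big(1-K\theta d+\frac{K^2d^2}{g^2}\Big)\le Z(h).
\end{equation}
Next, $\ell(ha)-\ell(h)=(1-\hd)\log(\phi^C[a]/\phi^N[a])$. Under $s^N$, the mean of this logarithm is $-\KL(\phi^N\,\|\,\phi^C)$, and at $\hat a$ it is at most $\log(1/g)$. By Pinsker's inequality and $\theta<1/2$,
\begin{equation}\label{e:ell}
\E\,\ell(ha)\le\ell(h)+(1-\hd)\Big(\theta\log(1/g)-\tfrac14\|\phi^C-\phi^N\|^2\Big).
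\end{equation}
Since $Z$ and $\ell$ are nonnegative, $\hd\,\E L(ha)\ge\hd w'-\E Z(ha)-\Lambda\,\E\,\ell(ha)$. Substituting \eqref{e:Z} and \eqref{e:ell}, we obtain
\[
(1-\hd)\,\pi_h(s)+\hd\,\E L(ha)-L(h)\ \ge\ (1-\hd)\Big[\pi_h(s)-(w-\theta)+\frac{\|\phi^C-\phi^N\|^2}{\zeta^2}\Big].
\]
If $\|\phi^C-\phi^N\|>\zeta$, the bracket is positive, because $\pi_h(s)\ge0$ and $w\le1$. Otherwise $h$ is $\zeta$-calm, because $\|\bar\phi-\phi^N\|\le2d_0\le\zeta$. The function $\pi_h$ is affine with values in $[0,1]$, so $\pi_h(s)\ge\pi_h(s^N)-\theta\ge w-\theta$. This bound includes the risk that playing $\hat a$ breaks the code and is audited. The bracket is again nonnegative, and \eqref{e:step} holds. \qed

\subsection{Proof of Lemma \ref{l:complete}}

Fix an equilibrium of the game without commitment types, with first-period play $(s,\alpha)\in\Gamma$. Let $T(y,a)$ be \eqref{e:T} at the initial history, and let $T(y)=\max_aT(y,a)$. The equilibrium payoff is $\sum_y\rho_\alpha(y)T(y)$. On-path continuation payoffs are at most $W=W(\delta,\eps)$, so
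\begin{equation}\label{e:onpath}
T(y)=T(y,a)\le(1-\delta)u_\alpha(y,a)+\delta W\qquad\text{for all }(y,a)\in\supp s .
\end{equation}
Take the worst such $a$ for each $y$, average over $y$, and take the supremum over equilibria. This gives $W\le(1-\delta)v^1+\delta W$, which is the first bound.

With transparent motives, choose $(y_0,a_0)\in\supp s$ so that $a_0$ minimizes $z_\alpha$ on $\supp\phi(s,\alpha)$. For all $y$ and $a$,
\[
T(y,a)-T(y_0,a)\le(1-\delta)\big(x_\alpha(y)-x_\alpha(y_0)\big)+\delta\eps .
\]
Maximizing over $a$ and applying \eqref{e:onpath} at $(y_0,a_0)$ gives $T(y)\le(1-\delta)u_\alpha(y,a_0)+\delta W+\delta\eps$. Hence $W\le(1-\delta)v^0+\delta W+\delta\eps$, which is the second bound. \qed

\subsection{Proof of Proposition \ref{p:example}}

Write $G$ and $I$ for the two states.

\emph{Part (1).} Let judges always acquit. At each history that the commitment types can reach, let the rational type draw her recommendation from $\phi^C$, independently of the state. On path, the posterior probability of a commitment type remains $\bar\mu$, including after the current recommendation. The probability of guilt is thus at most $\bar\mu+(1-\bar\mu)p<1/2$, so acquittal is optimal. Every strategy gives the prosecutor zero.

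\emph{Part (2).} The code consists of all pairs except $(G,\text{acquit})$. It is acyclic, and the prior is rich. For $q<p/(1-p)$, the commitment payoff of type $q$ is $p+(1-p)q$. These payoffs approach $\overline V=2p$.

Under any strategy, some recommendation that is used induces a posterior of at most $p<1/2$. It is used in state $I$, and it leads to acquittal for sure. Hence $v^1\le p<\overline V$, and Theorem~\ref{t:transparent}(2) applies.

\emph{Part (3).} Take $F$ to be the support of the truthful strategy. Its commitment payoff is $p$, and its swaps have exposure one and temptation zero. By Theorem~\ref{t:main}, the first claim follows if $W=0$ whenever $0<\kappa<1/p$.

Use the notation of the proof of Lemma~\ref{l:complete}. Some recommendation used in state $I$ leads to acquittal, so $T(I)\le\delta W$. If $a$ is used in state $G$, then the history $Ga$ is on path, and
\[
T(G)=T(I,a)+\delta\eps\big(U(Ga)-U(Ia)\big)\le\delta W+\delta\eps W .
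\]
Thus $W\le\delta W+p\delta\eps W$, that is, $W\le p\kappa W$. So $W=0$.

Now let $\kappa\ge1/p$, and consider the following strategies. Through the first audit, play is as in part (1). Afterward, whatever that audit showed, the rational type is truthful and judges follow her recommendations. If a later audit exposes a false recommendation, judges acquit forever.

Judges best respond on path. In the second phase, the prosecutor's value is $p$. A false recommendation gains at most $1-\delta$ and costs $\delta\eps p\ge1-\delta$, so she is willing to be truthful. In the first phase, her recommendations do not affect her payoff. This is therefore an equilibrium. Its payoff $U$ solves $U=\delta\eps p+\delta(1-\eps)U$, so $U=p\kappa/(1+\kappa)$. \qed

\subsection{Proof of Proposition \ref{p:upper}}

Let $s^R$ be the rational type's stage strategy at a history that she reaches with positive probability. For any swap of $s^R$, adding the inequalities $T_h(y_i,a_i)\ge T_h(y_i,a_{i+1})$ gives
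\[
\frac1k\sum_i\big[u_\alpha(y_i,a_{i+1})-u_\alpha(y_i,a_i)\big]\le\kappa .
\]
We claim that there is $\xi'>0$ such that $u(s^R,\alpha)\le v^{\mathrm{CM}}+\eta/2$ whenever $\kappa$ and the posterior probability of commitment types are both at most $\xi'$. Otherwise, take a convergent sequence of counterexamples with $\xi'\to0$. Then $s^R$ and $\bar s$ have a common limit $s$, and the limit pair $(s,\alpha)$ lies in $\Gamma$. Every swap of $s$ is eventually a swap of $s^R$, so $(s,\alpha)$ is cyclically monotone. But $u(s,\alpha)\ge v^{\mathrm{CM}}+\eta/2$, a contradiction.

Let $\xi\le\xi'$. By Markov's inequality, the probability in any period that the posterior on commitment types exceeds $\xi'$ is at most $\xi/\xi'$. Conditional on the rational type, it is at most $\xi/(\xi'(1-\xi))$. This is below $\eta/2$ for small $\xi$. \qed

\subsection{Proof of Corollary \ref{c:persuasion}}

We first show that $V^*=\overline V$. Let $R$ be the set of responses that are optimal at some belief. The value $\overline V$ is attained by an obedient experiment whose messages are recommendations in $R$. Construct a second experiment as follows. For each $r\in R$, take a belief at which $r$ is uniquely optimal, and assign a small positive multiple of it to recommendation $r$. This is feasible because the state distribution has full support. Assign all the remaining mass to a response that is optimal for that mass. In this experiment, every recommendation in $R$ is used and is strictly obedient. The same is true of any mixture of the two experiments with positive weight on the second. As this weight vanishes, the commitment payoff tends to $\overline V$.

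In any optimal commitment, the receiver answers each message that is used with the sender's favorite best response. This response is unique because $z$ is one-to-one. If $v^0=\overline V$, then in some optimal commitment all messages used induce the same response $r$. That response is optimal at the prior and has $z(r)=\overline V$, which contradicts the gain from persuasion. So $v^0<\overline V$, and the first claim follows from Theorem~\ref{t:general}(1).

Similarly, if $v^1=\overline V$, then in some optimal commitment all messages used in a given state induce the same response. The hypothesis of the second claim rules this out, so Theorem~\ref{t:transparent}(2) applies. \qed

\end{document}
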